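# A SHORT PROOF OF THE LIKELIHOOD RATIO LIMIT IN ADMIXTURE MODELS WITH DONSKER SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known density is tested against its mixtures with an unknown density of a nonparametric family. The normalized scores are assumed to be centred, to have variances bounded away from zero and to form a Donsker class. Under the null hypothesis, we give a short proof of the uniform expansion of the estimated mixture parameter and of the weak convergence of the likelihood ratio statistic, stated by Pons (2009). The derivative of the log-likelihood is enclosed between two straight lines. The estimator is then read from the bases of two triangles and the maximum from their areas. No preliminary consistency, Taylor remainder or envelope condition is needed.

**Résumé.** On teste une densité connue contre ses mélanges avec une densité inconnue. Pour une classe de Donsker de scores centrés, de variances minorées par une constante strictement positive, un encadrement de la dérivée de la log-vraisemblance par deux droites donne, sous l'hypothèse nulle, le développement uniforme de l'estimateur et la loi limite du rapport de vraisemblance.

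*Mathematics Subject Classification.* 62G10, 62G20.

*Keywords and phrases.* Admixture, likelihood ratio, Donsker class, weak convergence.

## 1. Introduction

Let $\mathcal F$ be a family of densities in $L_2(\mu)$, with the distance $d_2(f,f')=\|f-f'\|_{L_2(\mu)}$, and let $f_0\in\mathcal F$ be the known density of a probability $P_0$. An admixture of $f_0$ is a density $g_{\lambda,f}=(1-\lambda)f_0+\lambda f$, with $\lambda\in\,]0,1[$ and $f\in\mathcal F$. The hypothesis $H_0$ is that the observations have density $f_0$. The parameters are not identifiable under $H_0$, and the limit of the likelihood ratio statistic is the supremum of the squared positive part of a Gaussian process. Parametric families were treated in [4]. For nonparametric families, Theorem 2.2 of Pons [8] gives this limit together with an expansion of the estimator of $\lambda d_2(f,f_0)$, uniform over the directions. The proof there uses a consistency lemma, an expansion quoted from [9] and bounds for two third order remainders.

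General limit theorems for the statistic are due to Gassiat [2], Liu and Shao [5] and Azaïs, Gassiat and Mercadier [1]. The closest and simplest version known to us is that of Zhang and Volgushev [11, Theorem 2.4] (see also [12]), for star-shaped models whose scores form a Donsker class with a square integrable envelope. Its upper bound follows the method of [1, 2]. That method first obtains a rate of convergence from the inequality $\log(1+x)\le x-x_-^2/2$, which requires a control of the negative parts of the scores. It then expands the logarithm and bounds the remainder, with Glivenko–Cantelli properties of the squared scores taken from empirical process theory.

Here the rate and the expansion are both replaced by one deterministic comparison (Lemma 2.1), which gives the estimator and the maximum together, from above and from below. The uniform laws that it requires are derived directly from the Donsker property (Lemma 2.2). For centred Donsker scores with variances bounded away from zero, this proves both assertions of Theorem 2.2 of [8]. The proof uses only the law of large numbers, the Paley–Zygmund inequality and the basic properties of weak convergence.

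The ingredients have antecedents. Bounding the denominators of the score by means of the largest observation is Owen's device for empirical likelihood [6], and deterministic bounds of this type are in Peng and Schick [7]. We use it on both sides and integrate, instead of following it by an expansion. The conclusions of Lemma 2.2 are known [10, Lemmas 2.3.9 and 2.10.14], and random signs are the classical tool for them; we obtain both from a single estimate. The use of the segments issued from $f_0$ for the lower bound of the statistic is in the spirit of [11].

## 2. Admixtures of a known density

Let $X_1,\dots,X_n$ be i.i.d. with law $P_0$, and suppose $\mathcal F\ne\{f_0\}$. The $X_i$ are the coordinates of a product space, and probabilities are outer probabilities when measurability fails. Write $x_+=\max(x,0)$ and, for a function $h$,

$$\|h\|^2=\mathbb E_0h^2(X_1),\qquad \|h\|_n^2=n^{-1}\sum_{i=1}^n h^2(X_i),\qquad Y_n(h)=n^{-1/2}\sum_{i=1}^n h(X_i).$$

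For $f\neq f_0$, put $u_f=d_2(f,f_0)$ and $\varphi_f=(f-f_0)/(u_ff_0)$. Then, on $\{f_0>0\}$,

$$g_{\lambda,f}=f_0(1+\alpha\varphi_f),\qquad \alpha=\lambda u_f\in\,]0,u_f[. \tag{2.1}$$

Let $D$ be a set of functions of $L_2(P_0)$ containing the $\varphi_f$ as a dense subset, and let $\Sigma_\varphi=\|\varphi\|^2$. In [8], $D$ is the closure $D\mathcal F$ of the set of the $\varphi_f$. Our conditions are

**B1:** $\mathbb E_0\varphi(X_1)=0$ for every $\varphi\in D$, and $\inf_D\Sigma_\varphi>0$.

**B2:** $D$ is a Donsker class: it is totally bounded for $\|\cdot\|$, and $Y_n$ converges weakly in $\ell^\infty(D)$ to a centred Gaussian process $G$ with uniformly continuous paths.

**Remark 1.** These conditions hold in the setting of [8]. There the scores are centred, $\Sigma_\varphi>0$ is needed to define the limit process, A3 provides a square integrable envelope, and A4 is the uniform convergence of $Y_n$ to a Gaussian process, which the theorem takes to be continuous. (The displayed statements of A3 and A4 are missing from the copy of [8] at our disposal. We read them from Remark 2 of that paper and from their counterparts A′3 and A′4.)

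The envelope makes $Y_n$, hence $G$, bounded. By Sudakov's theorem [3, Section 3.3], the index set of a centred Gaussian process with bounded paths is totally bounded for its $L_2$ distance, which here is $\|\cdot\|$. The closed set $D\mathcal F$ is therefore compact, so $G$ is uniformly continuous and $\inf\Sigma_\varphi>0$. The identifiability and differentiability conditions A1 and A2 of [8] will not be used, and the envelope plays no further role.

### 2.1. The estimator and the test under $H_0$

Let $l_n(\alpha,\varphi)=\sum_i\log\{1+\alpha\varphi(X_i)\}$, with the value $-\infty$ unless all the $1+\alpha\varphi(X_i)$ are positive. Let $\mathcal U\subset[0,\infty[$ be any set containing an interval $[0,u]$ with $u>0$. The estimator $\widehat\alpha_n(\varphi)$ maximizes $l_n(\cdot,\varphi)$ on $\mathcal U$; it is defined arbitrarily if there is no maximizer. The likelihood ratio statistic and its reparametrized form are

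$$T_n=2\sup_{\lambda\in]0,1[,\ f\in\mathcal F}\ \sum_{i=1}^n\log\frac{g_{\lambda,f}}{f_0}(X_i),\qquad T_n'=2\sup_{\alpha\in\mathcal U,\ \varphi\in D}l_n(\alpha,\varphi).$$

**Remark 2.** The two statistics are identified in [8]. They may differ, since the range of $\alpha$ in (2.1) depends on $f$, so we treat both. The set $\mathcal U$ is written in [8] as the set of the distances $d_2(f,f_0)$, but it is used as the range of $\alpha=\lambda d_2(f,f_0)$, which is an interval. The latter reading is necessary: if $\mathcal F=\{f_0,f_1\}$, the maximizer over the two distances is eventually zero.

**Lemma 2.1.** *Let $b_1,\dots,b_n$ be real numbers, not all zero, and*

$$y=\sum_i b_i,\qquad v=\sum_i b_i^2,\qquad \tau=y_+/v,\qquad \varepsilon=2\tau\max_i|b_i|.$$

*If $\varepsilon<1$, the function $L(t)=\sum_i\log(1+tb_i)$ has a unique maximizer $\hat t$ among the $t\ge0$ for which it is defined, and*

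$$|\hat t-\tau|\le\varepsilon\tau,\qquad |2L(\hat t)-y_+^2/v|\le\varepsilon\,y_+^2/v.$$

*Proof.* The function $L$ is strictly concave, $L(0)=0$ and

$$L'(t)=y-t\sum_i\frac{b_i^2}{1+tb_i}.$$

If $y\le0$, then $\hat t=0$ and the result holds. Let $y>0$. For $0\le t\le2\tau$ we have $|tb_i|\le\varepsilon<1$, hence

$$y-\frac{tv}{1-\varepsilon}\ \le\ L'(t)\ \le\ y-\frac{tv}{1+\varepsilon}.$$

These two lines vanish at $(1-\varepsilon)\tau$ and $(1+\varepsilon)\tau$, both in $]0,2\tau[$. Thus $L'$ vanishes between these points, and its zero is $\hat t$. The region under the graph of $L'$ on $[0,\hat t]$ has area $L(\hat t)$. It contains the triangle of height $y$ and base $(1-\varepsilon)\tau$, and it is contained in the triangle of height $y$ and base $(1+\varepsilon)\tau$. So $2L(\hat t)$ lies between $(1-\varepsilon)y^2/v$ and $(1+\varepsilon)y^2/v$. $\square$

**Lemma 2.2.** *Under $H_0$ and B2, the variables*

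$$\Delta_n=\sup_{\varphi\in D}\big|\|\varphi\|_n-\|\varphi\|\big|,\qquad M_n=n^{-1/2}\sup_{\varphi\in D}\max_{i\le n}|\varphi(X_i)|$$

*converge in probability to zero.*

*Proof.* Fix $\eta>0$. For $0<\delta\le\eta$, let $H=\{\varphi-\psi:\ \varphi,\psi\in D,\ \|\varphi-\psi\|<\delta\}$ and $A_n=\{\sup_H\|h\|_n>\eta\}$. We first show that

$$\lim_{\delta\to0}\ \limsup_n P_0(A_n)=0. \tag{2.2}$$

For real numbers $a_i$, not all zero, and independent uniform signs $r_i$, the sum $R=\sum r_ia_i$ satisfies $\mathbb ER^2=\sum a_i^2$ and $\mathbb ER^4\le3(\mathbb ER^2)^2$. The Paley–Zygmund inequality, $P(R^2>\theta\,\mathbb ER^2)\ge(1-\theta)^2(\mathbb ER^2)^2/\mathbb ER^4$ for $0<\theta<1$, then gives $|R|>\frac12(\sum a_i^2)^{1/2}$ with probability at least $3/16$.

At a point of $A_n$, choose $h\in H$ with $\|h\|_n>\eta$ and take $a_i=h(X_i)$. For at least $3/16$ of the subsets $I$ of $\{1,\dots,n\}$, the sums of the $a_i$ over $I$ and over its complement differ by more than $\eta n^{1/2}/2$. One of these two sums then exceeds $\eta n^{1/2}/4$ in absolute value. Hence, on $A_n$, at least $3/32$ of the $2^n$ events

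$$B_I=\Big\{\sup_{h\in H}\Big|\sum_{i\in I}h(X_i)\Big|>\eta n^{1/2}/4\Big\}$$

occur. Since $|I|\le n$, we have $P_0(B_I)\le q_{|I|}$, where $q_m=P_0\{\sup_H|Y_m(h)|>\eta/4\}$ and $q_0=0$. By Markov's inequality,

$$P_0(A_n)\le\frac{32}{3}\sum_{m=0}^n\binom nm2^{-n}q_m,\qquad\text{so}\qquad\limsup_nP_0(A_n)\le\frac{32}3\limsup_mq_m .$$

By B2, $\limsup_m q_m\le P\{\sup_{\|\varphi-\psi\|<\delta}|G(\varphi)-G(\psi)|\ge\eta/4\}$, which tends to zero with $\delta$. This proves (2.2).

Now cover $D$ by open balls of radius $\delta$ centred at $\psi_1,\dots,\psi_k\in D$. Outside $A_n$, the triangle inequality and the bound $n^{-1/2}|h(X_i)|\le\|h\|_n$ give

$$\Delta_n\le2\eta+\max_j\big|\|\psi_j\|_n-\|\psi_j\|\big|,\qquad M_n\le\eta+\max_j\max_{i\le n}n^{-1/2}|\psi_j(X_i)|.$$

Both maxima tend to zero a.s. by the strong law for the $\psi_j^2(X_i)$, which also implies $\psi_j^2(X_n)/n\to0$. The result follows from (2.2), since $\eta$ is arbitrary. $\square$

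Define $Z_n(\varphi)=\Sigma_\varphi^{-1/2}Y_n(\varphi)$ and $Z(\varphi)=\Sigma_\varphi^{-1/2}G(\varphi)$. Under B1 and B2, $Z$ is continuous and $Z_n$ converges weakly to $Z$ in $\ell^\infty(D)$.

**Theorem 2.3.** *Under $H_0$, B1 and B2,*

$$\sup_{\varphi\in D}\big|n^{1/2}\widehat\alpha_n(\varphi)-\Sigma_\varphi^{-1/2}Z_n(\varphi)_+\big|=o_p(1). \tag{2.3}$$

*The statistics $T_n$ and $T_n'$ are both equal to $\sup_DZ_n(\varphi)_+^2+o_p(1)$, and they converge weakly to $\sup_DZ^2(\varphi)1_{\{Z(\varphi)>0\}}$.*

*If, as in condition A4 of [8], the samples and $G$ are realized so that $\sup_D|Y_n-G|=o_p(1)$, then $Z_n$ may be replaced by $Z$ in these expansions.*

*Proof.* Apply Lemma 2.1 with $b_i=n^{-1/2}\varphi(X_i)$ and $t=n^{1/2}\alpha$, so that $y=Y_n(\varphi)$, $v=\|\varphi\|_n^2$ and $\varepsilon\le2\tau M_n$. Uniformly on $D$, we have $y=O_p(1)$ by B2 and $v=\Sigma_\varphi+o_p(1)$ by Lemma 2.2. By B1 it follows that $\tau=O_p(1)$ and $\varepsilon=o_p(1)$, also uniformly. With probability tending to one, every $l_n(\cdot,\varphi)$ therefore has a unique maximizer $\widetilde\alpha_n(\varphi)$ on $[0,\infty[$, and uniformly on $D$

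$$n^{1/2}\widetilde\alpha_n(\varphi)=\Sigma_\varphi^{-1/2}Z_n(\varphi)_++o_p(1),\qquad 2l_n(\widetilde\alpha_n(\varphi),\varphi)=Z_n(\varphi)_+^2+o_p(1). \tag{2.4}$$

In particular $\sup_D\widetilde\alpha_n=o_p(1)$. So, with probability tending to one, $\widetilde\alpha_n(\varphi)\in\mathcal U$ and $\widehat\alpha_n(\varphi)=\widetilde\alpha_n(\varphi)$ for all $\varphi$. This proves (2.3) and $T_n'=W_n+o_p(1)$, where $W_n=\sup_DZ_n(\varphi)_+^2$.

By (2.1) and (2.4), $T_n\le W_n+o_p(1)$. For the reverse inequality, choose $f_1,f_2,\dots$ in $\mathcal F\setminus\{f_0\}$ such that the $\varphi_{f_j}$ are dense in $D$, and let $W_n^k=\max_{j\le k}Z_n(\varphi_{f_j})_+^2$. Define $W$ and $W^k$ in the same way from $Z$. For fixed $k$, with probability tending to one, $\widetilde\alpha_n(\varphi_{f_j})<u_{f_j}$ for all $j\le k$. These $k$ maximizers then correspond to densities of the model, the value $\alpha=0$ corresponding to $f_0$. Hence $T_n\ge W_n^k-o_p(1)$ by (2.4). As $W_n-W_n^k$ converges weakly to $W-W^k$, for every $\eta>0$

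$$\limsup_nP_0(T_n<W_n-2\eta)\le P(W-W^k\ge\eta).$$

The right side tends to zero as $k\to\infty$, because $Z$ is continuous. Thus $T_n=W_n+o_p(1)$, and $W_n$ converges weakly to $W$.

Finally, $\sup_D|Y_n-G|=o_p(1)$ implies $\sup_D|Z_n-Z|=o_p(1)$ by B1, which gives the last assertion. $\square$

By Remark 1, Theorem 2.3 with $D=D\mathcal F$ contains Theorem 2.2 of [8].

### 2.2. Other normalizations and several components

The proof uses no property of $u_f$ other than $0<u_f<\infty$. With $u_f=\|f/f_0-1\|$ and $D=\{\varphi_f:\ f\ne f_0\}$, all the variances equal one. For a star-shaped family with centred Donsker scores, Theorem 2.3 then gives the expansion of [11, Theorem 2.4] without its envelope condition.

An alternative with $p$ additional components, $(1-\lambda)f_0+\sum_{k\le p}\lambda_kf_k$ with $\lambda=\sum_k\lambda_k$, is the admixture of $f_0$ with the single density $\sum_k(\lambda_k/\lambda)f_k$. Since identifiability was not used, Theorem 2.3 applies to the family of these convex combinations whenever its scores satisfy B1 and B2. The vector estimator of [8, Theorem 2.3] and the case of an unknown $f_0$ in [8, Section 3] are not considered here.
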